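# Structured Variable Selection beyond the Size of the Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection by least squares penalized with a sum of Euclidean norms over overlapping groups. Jenatton, Audibert and Bach proved that this estimator selects the hull $J$ of the true support. Their conditions need at least $|J|$ observations and typically lead to a sample size of order $|J|^3\log p$. Under the same assumptions on the design, we reduce this to $|J|\log p$. For correlated Gaussian designs satisfying a uniform irrepresentable condition, we also remove the requirement $n\ge|J|$: signal on the boundary of the hull is enough. Both results hold for arbitrary groups and weights. For uncorrelated designs they give minimax optimal rates on hierarchies and, with a new choice of weights, on sequences, where $\log p$ becomes $1+(\log p)/|J|$. We also extend the description of the allowed patterns to solutions with more than $n$ nonzero coefficients.

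## 1. Introduction

The relevant variables of a linear model are often known to form an interval, a rectangle or the top of a hierarchy. Jenatton, Audibert and Bach (2011), cited below as JAB, showed that such knowledge can be expressed by a sum of Euclidean norms over overlapping groups. Their Theorem 2 states that sufficiently sparse solutions have an allowed pattern. Their Theorem 7 states that the estimator selects, in high dimension, the smallest allowed pattern $J$ containing the true support.

One expects structure to make selection easier. An interval is determined by its two end points, and there are only $O(p^2)$ intervals. The theorem of JAB reflects neither fact. It requires the Gram matrix to be invertible on $J$, it involves the smallest coefficient anywhere in $J$, and on sequences it gives no better scaling than for the Lasso.

The later guarantees that we know for this estimator keep the invertibility assumption. The closest one, by Qi and Li (2024), also keeps the sum over active groups that causes the cubic dependence on $|J|$. Lee, Sun and Taylor (2015) treat general penalties under restricted strong convexity and an irrepresentable condition that is uniform over subgradients. They detect the relevant variables through an $\ell_2$ error bound.

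In this paper, we measure the signal only against the allowed patterns strictly inside $J$. Write $s=|J|$, $\sigma$ for the noise level and $\nu$ for the size of the relevant coefficients. At a fixed confidence level, and with well-conditioned designs, we obtain the following.

- Under the assumptions of JAB, $n\gtrsim(\sigma/\nu)^2s\log p$ suffices, in place of $(\sigma/\nu)^2s^3\log p$ (Theorem 2).
- For Gaussian designs, the hull may be much larger than the sample (Theorem 3). At bounded signal-to-noise ratio, an interval of any length is selected from $n\gtrsim(\sigma/\nu)^2\log p$ observations, where $\nu$ refers to its two end points only (Corollary 4).
- For uncorrelated designs, the rates $(\sigma/\nu)^2(1+s^{-1}\log p)$ on sequences and $(\sigma/\nu)^2\log(sD)$ on hierarchies of out-degree $D$ are attained (Theorems 5 and 6). No estimator improves on them (Proposition 7).

Section 3 treats the allowed patterns, Section 4 the general consistency results, and Section 5 the examples. Proofs are in the appendices.

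**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. For $I\subseteq\{1,\dots,p\}$, $\mathbb R^I$ is the space of vectors vanishing outside $I$, and $v_I$ is the projection of $v$ on it. The design $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$ and columns $X_j$. The letter $W$ denotes a standard Gaussian vector, and $c,C$ denote positive numerical constants that may change from line to line. Throughout, $\delta\in(0,1/8]$.

## 2. Regularized Risk Minimization

Let $\mathcal G$ be a family of groups covering $\{1,\dots,p\}$. Each $G\in\mathcal G$ has a weight vector $d^G$, positive on $G$ and zero elsewhere. For $\mu>0$ we consider

$$\min_{v\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(y_i,x_i^\top v)+\mu\,\Omega(v),\qquad \Omega(v)=\sum_{G\in\mathcal G}\|d^G\circ v\|.\tag{1}$$

The loss $\ell$ is nonnegative, and it is differentiable and strictly convex in its second argument.

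The set $\mathcal P$ of *allowed patterns* consists of the complements of unions of groups. The hull of $I$, written $\mathrm{Hull}(I)$, is the complement of the union of the groups that miss $I$. It is the smallest allowed pattern containing $I$, and a group meets $I$ if and only if it meets $\mathrm{Hull}(I)$. For $K\in\mathcal P$ we put

$$\Omega_K^c(v)=\sum_{G\cap K=\varnothing}\|d^G\circ v\|,\qquad \Omega^K(v)=\Omega(v_K)+\Omega_K^c(v).$$

Comparing group by group gives $\Omega^K\le\Omega$, a property called weak decomposability by van de Geer (2014).

## 3. Groups and Sparsity Patterns

JAB show that solutions with fewer than $k$ nonzero coefficients almost surely have an allowed pattern, provided any $k$ columns of $X$ are independent. This forces $k\le n$, whereas we shall need larger supports.

Link two elements of a set $I$ when some group contains both. We call the connected components of this graph the *components* of $I$.

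**Theorem 1.**

*(a) Assume that $\ell$ is $C^2$ on $\mathbb R^2$, with $\partial_2^2\ell>0$ and $\partial_1\partial_2\ell\ne0$ everywhere, and fix any $X$. For almost every $y$, every solution $v$ of (1), with support $I$, satisfies*

$$X_j\in\operatorname{span}\{Xv_E:\ E\text{ a component of }I\}\qquad\text{for all }j\in\mathrm{Hull}(I)\setminus I.$$

*If moreover $X$ has no zero column and $I$ has a single component, then $I\in\mathcal P$.*

*(b) If the conditional law of $X$ given $y$ has a density, then almost surely every solution of (1) has its support in $\mathcal P$.*

Part (a) contains the result of JAB. When any two variables share a group, it gives allowed patterns for every design without a zero column, whatever its rank. Part (b) allows discrete responses, and so covers logistic regression.

## 4. Pattern Consistency

From now on $\ell(y,y')=\frac12(y-y')^2$ and $y=Xw+\varepsilon$, where $w\neq0$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. Let $J=\mathrm{Hull}(\operatorname{supp}w)$ and $s=|J|$. We say that *selection succeeds* if every solution of (1) has support exactly $J$.

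For a fixed design, $Q=X^\top X/n$. For a Gaussian design, the rows of $X$ are i.i.d. $\mathcal N(0,Q)$ with $Q\succ0$, independent of $\varepsilon$. In both cases we assume $\kappa=\lambda_{\min}(Q_{JJ})>0$ and set

$$B=Q_{J^cJ}Q_{JJ}^{-1},\qquad\Gamma=Q_{J^cJ^c}-BQ_{JJ^c},\qquad|u|_Q=(u^\top Q_{JJ}^{-1}u)^{1/2}.$$

Let $N$ be the dual norm of $\Omega_J^c$ on $\mathbb R^{J^c}$, and let $\Omega_J^*$ be the dual norm of the restriction of $\Omega$ to $\mathbb R^J$. The gradient of this restriction at $w$ is

$$r=\sum_{G\cap J\ne\varnothing}\frac{d^G\circ d^G\circ w}{\|d^G\circ w\|}.$$

For some $\tau\in(0,1]$, we use either the consistency condition of JAB,

$$N(Br)\le1-\tau,\tag{2}$$

or its stronger uniform version,

$$N(Bv)\le1-\tau\quad\text{whenever }\Omega_J^*(v)\le1.\tag{3}$$

For the Lasso, (3) is the incoherence condition of Wainwright (2009). Both conditions hold with $\tau=1$ when $Q=I$.

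### 4.1 Measuring the Signal

**Definition.** A *family of probes* is a finite set $U\subset\mathbb R^J$ of vectors with $\langle u,w\rangle>0$ such that, for every $K\in\mathcal P$ with $K\subsetneq J$, some $u\in U$ satisfies

$$u_K=0\qquad\text{and}\qquad\Omega^K(Q_{JJ}^{-1}u)\le1.$$

We put $\Lambda=\min_{u\in U}\langle u,w\rangle$ and $b_u=\langle u,w\rangle/|u|_Q$.

Such families always exist. Take any $S\subseteq\operatorname{supp}w$ whose hull is $J$. No allowed $K\subsetneq J$ contains $S$, and $\Omega^K\le\Omega$, so we may use

$$u=\operatorname{sign}(w_j)\,e_j\big/\Omega(Q_{JJ}^{-1}e_j),\qquad j\in S.\tag{4}$$

For an interval, $S$ can be the two end points. In the next two theorems, $U$ is any family of probes.

### 4.2 Fixed Designs

The curvature of $\Omega$ at $w$, and its effect on the inactive variables, are measured by

$$H=\max_{j\in J}\sum_{G\ni j}\frac{(d_j^G)^2}{\|d^G\circ w\|},\qquad\chi=\max_{\|v\|\le1}N(Bv).$$

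**Theorem 2.** *Consider a fixed design satisfying (2), and let $\lambda>0$ satisfy $\mathbb P(N(\Gamma^{1/2}W)>\lambda)\le\delta$. Assume that*

$$\frac{3\sigma\lambda}{\tau\sqrt n}\le\mu\le\frac\Lambda2\tag{5}$$

*and*

$$\chi H\Big(\mu|r|_Q+\sigma\frac{\sqrt s+\sqrt{2\log(1/\delta)}}{\sqrt n}\Big)\le\frac{\tau\sqrt\kappa}6.\tag{6}$$

*Then selection fails with probability at most $2\delta+\sum_{u\in U}\exp(-nb_u^2/8\sigma^2)$. Under (3), condition (6) can be omitted.*

**Comparison with the theorem of JAB.** Their constants involve a quantity $\varphi$ which, as defined, equals $1$ when $\operatorname{supp}w=J$ and is infinite otherwise. We therefore compare in the first case, with their assumption that $Q$ has unit diagonal. Let $\nu=\min_{j\in J}|w_j|$ and $A=\max_{j\in J}\Omega(e_j)$, and let $a>0$ satisfy $\Omega_J^c\ge a\|\cdot\|_1$ on $\mathbb R^{J^c}$. The rows of $Q_{J^cJ}Q_{JJ}^{-1/2}$ have norm at most one. With the probes (4), we thus have

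$$\chi\le\frac1{a\sqrt\kappa},\quad H\le\frac A\nu,\quad|r|_Q\le A\sqrt{\frac s\kappa},\quad\Lambda\ge\frac{\kappa\nu}{A\sqrt s},\quad b_u\ge\nu\sqrt\kappa.$$

Allot half of the right side of (6) to each term on its left. Our upper bounds on $\mu$ then follow from the first inequality below, while JAB require the second:

$$\mu\sqrt s\le\frac{\kappa\nu}{2A}\min\Big\{1,\frac{\tau a\sqrt\kappa}{6A}\Big\},\qquad\quad\mu\sqrt s\le\frac{\kappa\nu}{3A}\min\Big\{1,\frac{\tau a\sqrt\kappa}{24\sum_G\|d_J^G\|}\,\frac{\nu}{\|w\|_\infty}\Big\}.$$

The first is always weaker, since $A\le\sum_G\|d_J^G\|$. The noise term of (6) asks for $n\ge C\sigma^2A^2(s+\log(1/\delta))/(\tau\kappa a\nu)^2$. Their proof shows that $\lambda=\|Q\|_2^{1/2}\,\mathbb EN(W)+a^{-1}\sqrt{2\log(1/\delta)}$ is admissible. Up to numerical constants, the resulting requirements hold whenever their error bound is at most $\delta$. Hence Theorem 2 contains their theorem, up to such constants.

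A union bound also allows $\lambda=a^{-1}\sqrt{2\log(2p/\delta)}$, which avoids the factor $\|Q\|_2\ge p/n$. When $\kappa,\tau,a,A$ are of order one, $n\gtrsim(\sigma/\nu)^2s\log p$ therefore suffices. For the Lasso and for sequences, $\sum_G\|d_J^G\|\ge s$, and the earlier conditions need $n\gtrsim(\sigma/\nu)^2s^3\log p$.

The remaining factor $\sqrt s$ in the bound on $\mu$ cannot be removed in general. Take the Lasso with $J=\{1,\dots,s\}$, $B=0$ and $Q_{JJ}=I-\frac12(e_1v^\top+ve_1^\top)$, where $v$ is the positive constant unit vector on $\{2,\dots,s\}$. Here $\kappa=1/2$ and $Q_{JJ}^{-1}e_1=\frac43e_1+\frac23v$. Let $w_1=\frac23\mu\sqrt{s-1}$ and $w_2,\dots,w_s\to+\infty$. By (10) in Appendix B, the bias then cancels $w_1$ exactly, and the first coordinate of the solution on $J$ is soft-thresholded pure noise.

### 4.3 Hulls Larger than the Sample

When $s>n$, the loss is not strongly convex on $\mathbb R^J$, and the estimate need not be close to $w$. The hull can nevertheless be selected exactly.

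**Theorem 3.** *Consider a Gaussian design satisfying (3). Let $\lambda>0$ be such that each of $N(\Gamma^{1/2}W)$ and $\Omega_J^*(Q_{JJ}^{1/2}W)$ exceeds $\lambda$ with probability at most $\delta$. Put $t^2=\sigma^2+w^\top Qw$. If*

$$\frac{4\lambda t^2}{\tau\sigma\sqrt n}\le\mu\le\frac\Lambda4,\tag{7}$$

*then selection fails with probability at most*

$$2\delta+C\sum_{u\in U}\exp\Big(-c\,n\,\frac{\min(b_u^2,\sigma^2)}{t^2}\Big).$$

*If $n\ge100s$ and $\mu|r|_Q\le\sigma$, the same statement also holds with $t=\sigma$.*

The first statement assumes no relation between $n$ and $s$. At bounded signal-to-noise ratio, the range (7) is nonempty as soon as $n\gtrsim(\sigma\lambda/\tau\Lambda)^2$.

We exclude false positives by the conditioning argument of Wainwright (2009). To exclude false negatives, we remove one probe direction from the design. This device comes from the literature on debiasing (Javanmard and Montanari, 2018; Bellec and Zhang, 2023). Here we combine it with a lower bound on the correlation between the residual and the noise, which needs no control of the estimation error.

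## 5. Examples

**Sequences.** For $p\ge2$, the groups are $[1,k]$ for $k<p$ and $[k,p]$ for $k>1$, and the allowed patterns are the intervals. Following JAB, we give variable $j$ the weight $\beta(|j-k|)$ in the groups $[1,k]$ and $[k,p]$ that contain it. The sequence $\beta$ is positive and nonincreasing, with $\beta(0)=1$. Below, $\|\cdot\|_{\infty,\infty}$ is the largest $\ell_1$-norm of a row.

**Corollary 4.** *Consider a Gaussian design with unit variances, $2\|\beta\|_1\|B\|_{\infty,\infty}\le1-\tau$ and $w^\top Qw\le9\sigma^2$. Suppose that $|w_j|\ge\nu$ at the two end points of $J$. If*

$$n\ge C\,\frac{\|\beta\|_1^2\,\|Q_{JJ}^{-1}\|_{\infty,\infty}^2}{\tau^2}\cdot\frac{\sigma^2}{\nu^2}\log\frac p\delta,$$

*then selection with $\mu=40\sigma\tau^{-1}\sqrt{2\log(2p/\delta)/n}$ fails with probability at most $3\delta$.*

The length of $J$ does not appear, and the interior of $w$ may be dense or may contain zeros. The constant $9$ corresponds to the signal-to-noise ratio in the experiments of JAB; any other bound only changes the numerical constants.

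JAB assume that the total weight of each variable is bounded independently of $p$. The next result shows the benefit of letting it grow like $\sqrt{\log p}$, while $\|\beta\|_2$ stays bounded. Set

$$L=\max\Big\{1,\frac{\log p}{\log(1/\delta)}\Big\},\qquad\beta(m)=(1+m)^{-3/4}e^{-m/L^2}.\tag{8}$$

**Theorem 5.** *Let $Q=I$. Use the weights (8) and $\mu=C_0\sigma\sqrt{\log(1/\delta)/n}$, for a suitable numerical constant $C_0$. Suppose that $\|w_I\|^2\ge\nu^2|I|$ for every interval $I\subseteq J$ containing an end point of $J$, and that*

$$n\ge C\,\frac{\sigma^2}{\nu^2}\Big(\log\frac1\delta+\frac{\log p}s\Big).$$

*If the design is Gaussian, suppose also that $n\ge C(s\log(1/\delta)+\log p)$. Then selection fails with probability at most $3\delta$.*

Neither the weights nor $\mu$ depend on $s$ or $\nu$.

**Hierarchies.** Let the variables be the nodes of a directed acyclic graph with at most $D$ sources and out-degree at most $D$, where $D\ge2$. Each node forms a group with its descendants (Zhao, Rocha and Yu, 2009). The allowed patterns are the sets that contain all ancestors of their elements. We take all weights equal to one.

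**Theorem 6.** *Let $Q=I$ and $|w_j|\ge\nu$ on $J$. If the design is Gaussian, suppose also that $\|w\|\le3\sigma$. Take $\mu=C_0\sigma\sqrt{\log(sD/\delta)/n}$, for a suitable numerical constant $C_0$. If $n\ge C(\sigma/\nu)^2\log(sD/\delta)$, then selection fails with probability at most $3\delta$.*

Bach (2009) had already shown that the out-degree can take the place of the number of nodes. Theorem 6 adds the optimal dependence on $s$.

**Lower bounds.** We first consider arbitrary estimators.

**Proposition 7.** *Let the design be either fixed with $Q$ of unit diagonal, or Gaussian with $Q=I$. Suppose that an estimator returns $\operatorname{supp}w$ with probability at least $1-\delta$ whenever this support is an allowed pattern of size $s$ on which $|w_j|=\nu$.*

*(a) On a sequence with $s<p$, we have $n\ge c(\sigma/\nu)^2(\log(1/\delta)+s^{-1}\log p)$. If the design is Gaussian and the guarantee extends to $|w_j|\ge\nu$, then also $n\ge s$.*

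*(b) On a complete $D$-ary tree with at least $s-1\ge1$ internal nodes, we have $n\ge c(\sigma/\nu)^2\log(sD/\delta)$.*

The signal conditions of Theorems 5 and 6 are thus optimal up to constants. For fixed $\delta$, the additional Gaussian condition in Theorem 5 is also necessary whenever $s\ge\log p$ or $s\nu^2\le\sigma^2$.

These lower bounds use standard arguments. Bounds of the same kind are due to Balakrishnan et al. (2017) for contiguous blocks, and to Soni and Haupt (2014) for binary trees. Our contribution is that the convex estimator (1) attains them.

The last result shows that the choice of weights and groups matters, even if $\mu$ is chosen after seeing the data.

**Proposition 8.** *Consider a fixed design with $Q=I$.*

*(a) On a sequence, let $w=\nu1_J$ with $s<p$. If, with probability at least $1/2$, selection succeeds for some $\mu$, then $\sqrt n\,\nu/\sigma\ge c\sqrt{\log(p-s)}/\|\beta\|_1-2$.*

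*(b) For any groups and weights, there is an index $j$ with the following property. If $w=\nu e_j$ and, with probability at least $1/2$, some $\mu$ yields the support $\{j\}$, then $\sqrt n\,\nu/\sigma\ge c\sqrt{(p-1)/|\mathcal G|}-2$.*

By (a), summable weights cannot avoid the factor $\log p$. For fixed $\delta$ and $\log p\le s\le p/2$, the optimal rate requires $\|\beta\|_1\gtrsim\sqrt{\log p}$, which is the order attained by (8). By (b), the $O(\sqrt p)$ axis-aligned half-planes of a square grid require $n\gtrsim(\sigma/\nu)^2\sqrt p$ for some single pixel, whatever their weights.

## 6. Conclusion

Selecting a hull requires neither estimating the coefficients inside it nor having as many observations as it has elements. It is enough that the signal rules out the smaller allowed patterns. This leads to optimal rates on sequences and hierarchies.

Three limitations remain. Theorem 3 uses Gaussian designs and the uniform condition (3). The optimal rates are proved for $Q=I$ and up to numerical constants. Finally, Proposition 8 shows that optimal selection of rectangles would require groups other than the axis-aligned half-planes.

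## Appendix A. Proof of Theorem 1

It suffices to treat one pair $(I,j)$ with $I\neq\varnothing$ and $j\in\mathrm{Hull}(I)\setminus I$. Restrict (1) to $\mathbb R^I$. By strict convexity, all solutions of the restricted problem have the same vector of fitted values $\eta(y)$. Put $\theta_i(y)=-\partial_2\ell(y_i,\eta_i(y))/n$. Then $X_I^\top\theta(y)/\mu$ is a subgradient of $\Omega$ on $\mathbb R^I$ at each of these solutions.

Suppose that a solution $v$ of the full problem has support $I$. It also solves the restricted problem. Every group containing $j$ meets $I$, so the partial derivative of $\Omega$ in direction $j$ vanishes at $v$. Hence

$$X_j^\top\theta(y)=0,\qquad\langle\theta(y),Xv\rangle=\mu\Omega(v)>0.\tag{9}$$

*Part (b).* The vector $\theta$ is a function of $(y,X_I)$, and given these, $X_j$ has a density. So the event $\{\theta\ne0,\ X_j^\top\theta=0\}$ has probability zero.

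*Part (a).* Monotonicity of subgradients gives $\langle\theta(y)-\theta(y'),\eta(y)-\eta(y')\rangle\ge0$. The solutions are locally bounded in $y$, by comparison with the objective at $0$. On compact sets, $\partial_2^2\ell$ is bounded away from zero and $\partial_1\partial_2\ell$ is bounded. The inequality therefore bounds $\|\eta(y)-\eta(y')\|^2$ locally by a multiple of $\|y-y'\|\,\|\eta(y)-\eta(y')\|$. Thus $\eta$ and $\theta$ are locally Lipschitz.

A locally Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. After discarding a null set, we may assume that at our $y$ the Jacobians $\eta'$ and $\theta'$ exist and that $X_j^\top\theta'=0$.

Let $V=\{(\theta'h,\eta'h):h\in\mathbb R^n\}$. If $\theta'h=\eta'h=0$, differentiating the definition of $\theta$ gives $h=0$, because $\partial_1\partial_2\ell\neq0$. So $\dim V=n$. The quadratic form $(f,g)\mapsto\langle f,g\rangle$ is nonnegative on $V$ by monotonicity. It is also nonnegative on $V+\mathbb R(0,X_j)$, since $X_j^\top\theta'=0$. This form has signature $(n,n)$, so the latter space has dimension at most $n$. Consequently there is $h$ with

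$$\theta'h=0,\qquad\eta'h=X_j.$$

Let $v_\alpha$ solve the restricted problem at $y+\alpha h$, and put $r_\alpha=X_I^\top\theta(y+\alpha h)/\mu$. We have $\Omega(v_\alpha)=\langle r_\alpha,v_\alpha\rangle$ and $\langle r_\alpha,v\rangle\le\Omega(v)=\langle r_0,v\rangle$. As $\alpha\to0$, it follows that

$$\Omega(v_\alpha)-\langle r_0,v_\alpha\rangle\le\langle r_\alpha-r_0,v_\alpha-v\rangle=\mu^{-1}\langle\theta(y+\alpha h)-\theta(y),\eta(y+\alpha h)-\eta(y)\rangle=o(\alpha^2).$$

For $G$ meeting $I$, let $e^G$ be the unit vector along $d^G\circ v$. The left side equals $\sum_G(\|d^G\circ v_\alpha\|-\langle e^G,d^G\circ v_\alpha\rangle)$, a sum of nonnegative terms. For a unit vector $e$ and any $x$,

$$\|x-\langle e,x\rangle e\|^2\le2\|x\|\,(\|x\|-\langle e,x\rangle).$$

Hence $Tv_\alpha=o(\alpha)$, where $T$ is the linear map sending $x\in\mathbb R^I$ to the parts of the vectors $d^G\circ x$ orthogonal to $e^G$.

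The kernel of $T$ consists of the $x$ for which $x_k/v_k$ is constant on each component. It is spanned by the $v_E$ and contains $v$. So $(v_\alpha-v)/\alpha$ is at distance $o(1)$ from $\ker T$, while its image under $X$ tends to $X_j$. This proves $X_j\in X(\ker T)$.

If there is one component, $X_j$ is a multiple of $Xv$, and (9) forces $X_j=0$. ∎

## Appendix B. Proof of Theorem 2

We use the problem reduced to $\mathbb R^J$, with the notation $\tilde w,z,\tilde r,\Delta$ of Lemma 9. Put $q=X^\top\varepsilon/n$. The definition of $\tilde r$ gives

$$Q_{JJ}\Delta=q_J-\mu\tilde r,\qquad X_{J^c}^\top z/n=\mu B\tilde r+(q_{J^c}-Bq_J).\tag{10}$$

*No variable outside $J$ is selected.* By Lemma 9(i), $\Delta^\top Q_{JJ}\Delta\le\langle q_J-\mu r,\Delta\rangle$, and so $\sqrt\kappa\|\Delta\|\le|q_J|_Q+\mu|r|_Q$. The variable $n|q_J|_Q^2/\sigma^2$ is $\chi^2_s$. With probability at least $1-\delta$, its square root is at most $\sqrt s+\sqrt{2\log(1/\delta)}$. In that case, Lemma 9(i) and (6) give

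$$N(B(\tilde r-r))\le2\chi H\|\Delta\|\le\tau/3,$$

and so $N(B\tilde r)\le1-2\tau/3$. Under (3), this last bound always holds.

The vector $q_{J^c}-Bq_J$ is $\mathcal N(0,\sigma^2\Gamma/n)$. By (5), its $N$-norm is at most $\tau\mu/3$ with probability at least $1-\delta$. On both events, $N(X_{J^c}^\top z)<n\mu$, and $\tilde w$ is the only solution of (1) by Lemma 9(iii).

*The hull is not smaller than $J$.* Suppose $K=\mathrm{Hull}(\operatorname{supp}\tilde w)\subsetneq J$, and let $u$ be a probe for $K$. By (10) and Lemma 9(ii),

$$0=\langle u,\tilde w\rangle=\langle u,w\rangle+\langle Q_{JJ}^{-1}u,q_J-\mu\tilde r\rangle\ge\tfrac12\langle u,w\rangle+\langle Q_{JJ}^{-1}u,q_J\rangle.$$

For fixed $u$, the last term is $\mathcal N(0,\sigma^2|u|_Q^2/n)$, so this inequality has probability at most $\exp(-nb_u^2/8\sigma^2)$. We take a union bound over $U$.

Finally, the columns of $X_J$ are independent. By Theorem 1(a), a solution whose support has hull $J$ almost surely has support $J$. ∎

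## Appendix C. Proofs of Theorem 3 and Corollary 4

We keep the notation of Lemma 9.

*Step 1: the residual is correlated with the noise.* We show that the event

$$\mathcal E=\big\{\|z\|\le3t\sqrt n,\ \ \langle\varepsilon,z\rangle\ge n\sigma^2/2\big\}$$

has probability at least $1-\delta-Ce^{-cn\sigma^2/t^2}$. We may assume $0.9\le\|\varepsilon\|^2/(n\sigma^2)\le1.1$, which fails with probability at most $Ce^{-cn}$.

First let $t^2=\sigma^2+w^\top Qw$. Given $\varepsilon$, the vector $X_J^\top\varepsilon$ is $\mathcal N(0,\|\varepsilon\|^2Q_{JJ})$. Also $y\sim\mathcal N(0,t^2I_n)$. With the required probability, we therefore have

$$\Omega_J^*(X_J^\top\varepsilon)\le\lambda\|\varepsilon\|,\qquad\langle\varepsilon,Xw\rangle\ge-0.1n\sigma^2,\qquad\|y\|^2\le2nt^2.$$

Comparison with $v=0$ gives $\|z\|\le\|y\|$. Moreover $n\mu\Omega(\tilde w)=\langle z,y-z\rangle\le\|y\|^2/4$, so (7) gives $\Omega(\tilde w)\le\sigma\sqrt n/(8\lambda)$. Hence $\langle\varepsilon,X\tilde w\rangle\le\lambda\|\varepsilon\|\Omega(\tilde w)\le0.14n\sigma^2$, and

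$$\langle\varepsilon,z\rangle=\|\varepsilon\|^2+\langle\varepsilon,Xw\rangle-\langle\varepsilon,X\tilde w\rangle\ge0.66\,n\sigma^2.$$

Now let $t=\sigma$, with $n\ge100s$ and $\mu|r|_Q\le\sigma$. Let $\Pi$ be the projection on the range of $X_J$. Since $z=\varepsilon-X\Delta$, Lemma 9(i) gives $\|X\Delta\|^2\le\langle\Pi\varepsilon,X\Delta\rangle-n\mu\langle r,\Delta\rangle$. Thus

$$\|X\Delta\|\le\|\Pi\varepsilon\|+n\mu\big(r^\top(X_J^\top X_J)^{-1}r\big)^{1/2}.$$

The variable $\|\Pi\varepsilon\|^2/\sigma^2$ is $\chi^2_s$. By a standard property of Wishart matrices, $|r|_Q^2/(r^\top(X_J^\top X_J)^{-1}r)$ is $\chi^2_{n-s+1}$. With probability at least $1-Ce^{-cn}$, the first is at most $0.04n$ and the second at least $n/2$. Then $\|X\Delta\|\le1.62\sigma\sqrt n$. This gives $\|z\|\le3\sigma\sqrt n$ and $\langle\varepsilon,z\rangle\ge(0.9-0.2\cdot1.62)n\sigma^2\ge n\sigma^2/2$.

*Step 2: no variable outside $J$ is selected.* Write $X_{J^c}=X_JB^\top+Z$, where $Z$ has i.i.d. $\mathcal N(0,\Gamma)$ rows and is independent of $(X_J,\varepsilon)$, hence of $z$. Then $X_{J^c}^\top z=n\mu B\tilde r+Z^\top z$, and $N(Z^\top z)\le\lambda\|z\|$ with probability at least $1-\delta$. If $\mathcal E$ also holds, (3) and (7) give

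$$N(X_{J^c}^\top z)\le n\mu(1-\tau)+3\lambda t\sqrt n<n\mu.$$

By Lemma 9(iii), the full and reduced problems then have the same solutions.

*Step 3: the hull is not smaller than $J$.* Fix $u\in U$, write $b=b_u$, and define

$$h=\frac{X_JQ_{JJ}^{-1}u}{|u|_Q},\qquad X'=X_J-\frac{hu^\top}{|u|_Q},\qquad\zeta=\frac{\sigma h-b\,\varepsilon/\sigma}{\sqrt{\sigma^2+b^2}}.$$

Computing covariances shows that $h\sim\mathcal N(0,I_n)$ is independent of $X'$, and that $\zeta\sim\mathcal N(0,I_n)$ is independent of $(X',bh+\varepsilon)$. Since $y=X'w+bh+\varepsilon$, the vector $\zeta$ is independent of $(X',y)$.

Let $z^u$ be the residual of the reduced problem under the additional constraint $\langle u,v\rangle=0$. Under this constraint $X_Jv=X'v$, so $z^u$ is a function of $(X',y)$. For every $x>0$, therefore,

$$\mathbb P\big(z^u\ne0,\ \langle\zeta,z^u\rangle\le-x\|z^u\|\big)\le e^{-x^2/2}.\tag{11}$$

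Suppose that $\mathcal E$ holds, that the support of some reduced solution has hull $K\subsetneq J$, and that $u$ is a probe for $K$. This solution satisfies the constraint, so $z^u=z\ne0$. By Lemma 9(ii) and (7),

$$\langle h,z\rangle=\frac{n\mu\langle\tilde r,Q_{JJ}^{-1}u\rangle}{|u|_Q}\le\frac{n\mu}{|u|_Q}\le\frac{nb}4.$$

Consequently

$$\sqrt{\sigma^2+b^2}\,\langle\zeta,z\rangle=\sigma\langle h,z\rangle-\frac b\sigma\langle\varepsilon,z\rangle\le-\frac{nb\sigma}4.$$

The event in (11) thus occurs with $x=\sqrt n\,b\sigma/(12t\sqrt{\sigma^2+b^2})$, for which $x^2\ge n\min(b^2,\sigma^2)/(288t^2)$.

We take a union bound over $U$. As $U$ is nonempty, the exponential term of Step 1 is absorbed in the resulting sum. Outside these events, the support of every solution has hull $J$. It then equals $J$ almost surely by Theorem 1(b), since $(X,y)$ has a joint density. ∎

*Proof of Corollary 4.* On a sequence, $\|v\|_1\le\Omega(v)\le2\|\beta\|_1\|v\|_1$, and $\Omega_J^c\ge\|\cdot\|_1$ on $\mathbb R^{J^c}$. Hence (3) holds, and $\lambda=\sqrt{2\log(2p/\delta)}$ is admissible. Let $M=\|Q_{JJ}^{-1}\|_{\infty,\infty}\ge1$. The probes (4) at the end points have $\Lambda\ge\nu/(2\|\beta\|_1M)$ and $\nu^2/M\le b_u^2\le w^\top Qw\le9\sigma^2$. Apply Theorem 3, with $t^2\le10\sigma^2$. ∎

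## Appendix D. Proofs of Theorems 5 and 6

In both theorems $B=0$, so $\tau=1$, $\Gamma=I$, and (3) holds.

### D.1 Sequences

*Noise.* The norm $\Omega_J^c$ is the sum of two copies of the norm $\Phi$ of Lemma 10, one on each side of $J$. So $N$ is the maximum of their dual norms.

On $\mathbb R^J$ we have $\Phi\le2\Omega$. Indeed, each term of $\Phi$ is the term of a group $[k,p]$, except the first one when $1\in J$, and that one is at most $\|v\|_1\le\Omega(v)$. Since $(\log p)/L\le\log(1/\delta)$, Lemma 10 shows that $\lambda=C\sqrt{\log(1/\delta)}$ is admissible in Theorems 2 and 3.

*Signal.* We have $\|\beta\|_2^2\le3$ and

$$\|\beta\|_1\le1+\int_0^\infty x^{-3/4}e^{-x/L^2}dx\le5\sqrt L.$$

For an interval $I$ and $v\in\mathbb R^I$, the Cauchy–Schwarz inequality gives

$$\sum_{k\in I}\Big(\sum_{j\ge k}\beta(j-k)^2v_j^2\Big)^{1/2}\le\sqrt{3|I|}\,\|v\|.\tag{12}$$

For $v\in\mathbb R^J$, the groups $[k,p]$ with $k<\min J$ contribute at most $\|\beta\|_1\|v\|$ to $\Omega(v)$. Adding (12) and the groups of the other orientation, we get $\Omega(v)\le11\sqrt{s+L}\,\|v\|$. In particular $\|r\|\le11\sqrt{s+L}$.

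For $K=\varnothing$ we use the probe $w/(11\sqrt{s+L}\,\|w\|)$. For a nonempty interval $K\subsetneq J$, let $I$ be a nonempty one of the two pieces of $J\setminus K$, say the right one. The groups that miss $K$ and meet $I$ are the $[k,p]$ with $k\in I$. By (12), $w_I/(\sqrt{3|I|}\,\|w_I\|)$ is a probe for $K$.

This family has $\Lambda\ge\nu/(11\sqrt{1+L/s})$. For each length $m\le s$, it contains at most two probes built on intervals of that length, and they have $b_u^2\ge\nu^2m$.

*Conclusion.* Choose $C_0$ so that $\mu\ge4\lambda\sigma/\sqrt n$. Since $L\log(1/\delta)\le\log(1/\delta)+\log p$, the assumptions on $n$ give $\mu\le\Lambda/4$. In the Gaussian case they also give $n\ge100s$ and $\mu\|r\|\le\sigma$, so we may take $t=\sigma$.

The sums over probes in Theorems 2 and 3 are at most $C\sum_{m\ge1}e^{-cnm\nu^2/\sigma^2}$, plus $Cse^{-cn}$ in the Gaussian case. This is at most $\delta$ when the constant in the statement is large enough. ∎

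### D.2 Hierarchies

Let every node of $J^c$ that has a parent in $J^c$ keep exactly one such parent. This gives a forest on $J^c$ with at most $sD+D\le2sD$ roots, and $\Omega_J^c$ dominates the norm of this forest defined in Lemma 11. The same construction on $J$ gives a forest with at most $D$ roots, whose norm is dominated by $\Omega$ on $\mathbb R^J$. By Lemma 11, $\lambda=2\sqrt{\log(8sD/\delta)}$ is admissible.

For an allowed $K\subsetneq J$, choose $j\in J\setminus K$ whose strict ancestors all lie in $K$. The only group that contains $j$ and misses $K$ is the group of $j$, so $\Omega^K(e_j)=1$. The $s$ vectors $\operatorname{sign}(w_j)e_j$, $j\in J$, are thus a family of probes, with $\Lambda\ge\nu$ and $b_u\ge\nu$.

The result follows from Theorem 2, or from Theorem 3 with $t^2\le10\sigma^2$ and $\nu\le3\sigma$. ∎

## Appendix E. Proofs of Propositions 7 and 8

### E.1 Proof of Proposition 7

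The Kullback–Leibler divergence between the laws of the data under $w$ and $w'$ is $n(w-w')^\top Q(w-w')/(2\sigma^2)$. We use two standard facts (see Tsybakov, 2009, Chapter 2).

- The two error probabilities of a test between laws at divergence $k$ sum to at least $e^{-k}/2$.
- (Fano.) If $m$ laws each have divergence at most $k$ from a common law, and each can be identified with error at most $\delta$, then $(1-\delta)\log m\le k+\log2$.

In both settings, the class contains two vectors differing by $\nu(e_j-e_{j'})$. The first fact gives

$$2n\nu^2/\sigma^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.\tag{13}$$

For (a), take $\lfloor p/s\rfloor\ge p/(2s)$ disjoint intervals of length $s$. On each, averaging over signs gives a vector of the class with $w^\top Qw\le s\nu^2$. Fano's inequality, with $w=0$ as reference, gives $s^{-1}\log p\le Cn\nu^2/\sigma^2+C$. The additive constant is absorbed by (13).

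For (b), fix a rooted subtree $S$ made of $s-1$ internal nodes. It can be extended by one node in $(s-1)(D-1)+1\ge sD/2$ ways. Fano's inequality, with $\nu1_S$ as reference, gives $\log(sD)\le Cn\nu^2/\sigma^2+C$. We conclude again with (13).

It remains to prove $n\ge s$ in (a). Suppose $n<s$, let $I=\{2,\dots,s\}$, and draw $v\in\mathbb R^I$ with independent $\mathcal N(0,R^2)$ entries. Given $X$, the laws of $y$ under $v+\nu e_1$ and $v+\nu e_{s+1}$ are Gaussian. Their means do not depend on $R$, and their common covariance is $\sigma^2I_n+R^2X_IX_I^\top$. As $X_I$ almost surely has rank $n$, their total variation distance tends to $0$ as $R\to\infty$. So does $\mathbb P(\min_{j\in I}|v_j|<\nu)$. This contradicts the guarantee. ∎

### E.2 Proof of Proposition 8

With $q=X^\top\varepsilon/n\sim\mathcal N(0,\sigma^2I/n)$, the solution satisfies $\hat w=w+q-\mu\hat r$ for some $\hat r\in\partial\Omega(\hat w)$. On the support of $\hat w$, the contribution of each group to $\hat r$ has the signs of $\hat w$.

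For (a), suppose that the support is $J$, and let $k=\max J$. Some group meets $J$ only in $k$ and gives it weight one. So $|\hat r_k|\ge1$ and $\mu\le\nu+|q_k|$. For $j\notin J$, we have $|q_j|=\mu|\hat r_j|\le2\|\beta\|_1\mu$. Hence

$$\max_{j\notin J}|q_j|\le2\|\beta\|_1(\nu+|q_k|).$$

For (b), let $j$ maximize $\Omega(e_j)$, and let $A$ be the maximum. If the support is $\{j\}$, then $|\hat r_j|=A$, and so $\mu A\le\nu+|q_j|$. Let $v=q-q_je_j$. By the Cauchy–Schwarz inequality, $\|v\|^2=\mu\langle\hat r,v\rangle\le\mu\Omega(v)\le\mu A\sqrt{|\mathcal G|}\,\|v\|$. Hence

$$\|v\|\le\sqrt{|\mathcal G|}\,(\nu+|q_j|).$$

Neither display involves $\mu$. Each with probability greater than $3/4$, their left sides are at least $c\sigma\sqrt{\log(p-s)/n}$ and $c\sigma\sqrt{(p-1)/n}$ respectively. A given coordinate of $q$ is at most $2\sigma/\sqrt n$ in absolute value with probability greater than $3/4$. The claims follow. ∎

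## Appendix F. Technical Lemmas

**Lemma 9.** *Let $\tilde w$ minimize (1) over $\mathbb R^J$, for the square loss. The residual $z=y-X\tilde w$ does not depend on the choice of minimizer. With $\tilde r=X_J^\top z/(n\mu)$ and $\Delta=\tilde w-w$, the following hold.*

*(i) $\Omega_J^*(\tilde r)\le1$, $\langle\tilde r-r,\Delta\rangle\ge0$ and $\|\tilde r-r\|\le2H\|\Delta\|$.*

*(ii) If $K=\mathrm{Hull}(\operatorname{supp}\tilde w)$, then $K\subseteq J$ and $\langle\tilde r,v\rangle\le\Omega^K(v)$ for all $v\in\mathbb R^J$.*

*(iii) If $N(X_{J^c}^\top z)<n\mu$, then the minimizers of (1) over $\mathbb R^p$ and over $\mathbb R^J$ coincide.*

*Proof.* The residual is unique by strict convexity of the loss. The vector $\tilde r$ is a subgradient at $\tilde w$ of $\Omega$ on $\mathbb R^J$, which gives the first two claims of (i). It also gives, for $v\in\mathbb R^J$,

$$\langle\tilde r,v\rangle=\sum_{G\cap J\neq\varnothing}\langle\xi^G,d^G\circ v\rangle,$$

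where $\xi^G$ is a subgradient of the Euclidean norm at $d^G\circ\tilde w$.

If $\xi$ is a subgradient of this norm at $x'$ and $x\ne0$, then $\|\xi-x/\|x\|\|\le2\|x'-x\|/\|x\|$. Therefore

$$\langle\tilde r-r,v\rangle\le2\sum_{G\cap J\ne\varnothing}\frac{\|d^G\circ\Delta\|\,\|d^G\circ v\|}{\|d^G\circ w\|}\le2H\|\Delta\|\|v\|.$$

The last step uses the Cauchy–Schwarz inequality and $\sum_G\|d^G\circ v\|^2/\|d^G\circ w\|\le H\|v\|^2$.

For (ii), $K\subseteq J$ because $J\in\mathcal P$. If $G$ meets $K$, then $d^G\circ\tilde w\ne0$, so $\xi^G$ is supported in $K$ and its term is at most $\|d^G\circ v_K\|$. The other terms sum to at most $\Omega_K^c(v)$.

For (iii), let $F$ be the objective. Convexity of the loss and $\Omega\ge\Omega^J$ give, for all $v\in\mathbb R^p$,

$$F(v)-F(\tilde w)\ge\mu\big[\Omega(v_J)-\Omega(\tilde w)-\langle\tilde r,v_J-\tilde w\rangle\big]+\big(\mu-N(X_{J^c}^\top z)/n\big)\,\Omega_J^c(v).$$

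The bracket is nonnegative, and the last term is positive unless $v\in\mathbb R^J$. ∎

The next two proofs shrink the noise from the leaves of a tree to its root. This recursion is the one that computes the proximal operator of a tree-structured norm (Jenatton, Mairal, Obozinski and Bach, 2011). We use it to propagate exponential moments.

**Lemma 10.** *Let $L\ge1$, let $\beta$ be given by the formula in (8), and for $m\le p$ define on $\mathbb R^m$*

$$\Phi(v)=\sum_{k=1}^m\Big(\sum_{j=k}^m\beta(j-k)^2v_j^2\Big)^{1/2}.$$

*Then $\mathbb P\big(\Phi^*(W)>C\sqrt{1+(\log p)/L}+x\big)\le e^{-x^2/2}$ for all $x\ge0$.*

*Proof.* Since $\Phi\ge\|\cdot\|$, the dual norm $\Phi^*$ is $1$-Lipschitz. By Gaussian concentration, it suffices to bound its median. Enlarging $m$ only increases $\Phi^*(W)$, so we take $m=2^{\lfloor\log_2p\rfloor+1}-1$. Vectors are extended by zeros beyond $m$.

A *block of level $i$* is a set of integers $[q2^i,(q+1)2^i)$ with $q\ge1$. The blocks inside $[1,m]$ form binary trees, with one root $[2^i,2^{i+1})$ at each level $i\le\log_2p$.

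*Comparison with a dyadic norm.* Let $i_0=\lfloor\log_2L^2\rfloor$. Put $\gamma_i=1$ for $i<i_0$, $\gamma_{i_0}=2^{i_0/4}$, and $\gamma_i=0$ for $i>i_0$. Define

$$\Psi(v)=\sum_i\gamma_i\sum_{I\text{ of level }i}\|v_I\|.$$

For $k\ge1$, let $I_i(k)$ be the block of level $i$ with $q=\lceil k/2^i\rceil$. Each block of level $i$ arises from exactly $2^i$ values of $k$. If $j\in I_i(k)$ and $i\le i_0$, then $1\le1+j-k\le2^{i+1}\le2L^2$. Summing a geometric series gives

$$\sum_{i\le i_0:\ j\in I_i(k)}2^{-3i/2}\le C\beta(j-k)^2\qquad(j\ge k).$$

Since $\sum_i\gamma_i^22^{-i/2}\le C$, the Cauchy–Schwarz inequality yields

$$\sum_i\gamma_i2^{-i}\|v_{I_i(k)}\|\le C\Big(\sum_{i\le i_0}2^{-3i/2}\|v_{I_i(k)}\|^2\Big)^{1/2}\le C\Big(\sum_{j\ge k}\beta(j-k)^2v_j^2\Big)^{1/2}.$$

Summing over $k$ gives $\Psi\le C\Phi$, and hence $\Phi^*\le C\Psi^*$.

*The recursion.* Let $\rho^2=12+48(1+\log_2p)/L$ and $\pi_i=\rho(\gamma_0+\dots+\gamma_i)$. Then $\pi_i\ge\rho\min(i+1,\sqrt L/2)$, so

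$$\pi_i^2\ge12(i+1)\qquad\text{for }i\le\log_2p.\tag{14}$$

For a block $I$ of level $i$, set $R_I=(S_I-\rho\gamma_i)_+$. Here $S_I=|W_j|$ if $I=\{j\}$, and $S_I=(R_{I'}^2+R_{I''}^2)^{1/2}$ if $I$ has halves $I'$ and $I''$. By induction on the level and the Cauchy–Schwarz inequality,

$$\langle W_I,v_I\rangle\le\rho\sum_{\text{blocks }E\subseteq I}\gamma_{\mathrm{level}(E)}\|v_E\|+R_I\|v_I\|.$$

Thus $\Psi^*(W)\le\rho$ if $R_I=0$ at every root.

For a block of level $i$, let $M_i=\mathbb E\big[e^{(R_I+\pi_i)^2/4}\,1_{R_I>0}\big]$. We have $M_0\le\mathbb Ee^{W_1^2/4}=\sqrt2$. If a block of level $i+1$ has $R_I>0$, then $R_I+\pi_{i+1}=S_I+\pi_i$, and at least one of $R_{I'},R_{I''}$ is positive. If exactly one is, it equals $S_I$. If both are, then $S_I\le R_{I'}+R_{I''}$ gives

$$(S_I+\pi_i)^2\le(R_{I'}+\pi_i)^2+(R_{I''}+\pi_i)^2-\pi_i^2.$$

The two halves are independent, so $M_{i+1}\le2M_i+e^{-\pi_i^2/4}M_i^2$. With (14), induction gives $M_i\le3^{i+1}$.

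The root of level $i$ therefore has $R_I>0$ with probability at most $e^{-\pi_i^2/4}M_i\le(3e^{-3})^{i+1}$. These numbers sum to less than $1/2$, so the median of $\Phi^*(W)$ is at most $C\rho$. ∎

**Lemma 11.** *Consider a forest with $m$ roots and out-degree at most $D$. Let $\Psi(v)=\sum_k\|v_{T_k}\|$, where $T_k$ is the subtree rooted at $k$. If $\rho\ge2\sqrt{\log(4D)}$, then $\mathbb P(\Psi^*(W)>\rho)\le4me^{-\rho^2/4}$.*

*Proof.* From the leaves up, set $S_k=(W_k^2+\sum_{j\text{ child of }k}R_j^2)^{1/2}$ and $R_k=(S_k-\rho)_+$. By induction,

$$\langle W_{T_k},v_{T_k}\rangle\le\rho\sum_{j\in T_k}\|v_{T_j}\|+R_k\|v_{T_k}\|.$$

So $\Psi^*(W)\le\rho$ if $S_k\le\rho$ at every root.

We show by induction that $\mathbb Ee^{R_k^2/4}\le1+1/D$. If this holds for the children of $k$, independence gives $\mathbb Ee^{S_k^2/4}\le\sqrt2(1+1/D)^D\le4$. Since $R_k^2\le(S_k^2-\rho^2)_+$, we get $\mathbb Ee^{R_k^2/4}\le1+4e^{-\rho^2/4}\le1+1/D$.

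Markov's inequality now gives $\mathbb P(S_k>\rho)\le4e^{-\rho^2/4}$, and we sum over the roots. ∎
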